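# Comparing Corrupted Constrained Learning Problems by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data processing inequality says that noise cannot lower the Bayes risk. It can fail for a constrained model class, and Iacovissi, Derr and Williamson (2026) showed that it holds exactly when one closed convex superprediction set contains another. Their proof rests on the duality between closed convex sets and support functions, a form of the Hahn–Banach theorem. We give a short direct proof of the full result. We minimize a sum of squares over the probabilities, and the first-order condition exhibits a finite mixture of models that certifies the containment. No separation, minimax or dual representation theorem is used. Apart from elementary analysis, the only input is Tychonoff's theorem.

**Keywords:** constrained Bayes risk, data processing inequality, superprediction set, finitely additive probability, least squares.

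## 1 Introduction

Blackwell [1] ordered statistical experiments by the risks that a decision maker can achieve with them. In this order, randomizing an observation never helps. In terms of Bayes risk, this is the *data processing inequality* (DPI) [7]. The inequality relies on the decision maker having every rule available. A learner confined to a model class may profit from a transformation of the data.

### 1.1 The Generalized DPI and Its Known Proofs

Iacovissi, Derr and Williamson [10] fix a loss $\ell$, a model class $\mathcal H$ and a corruption kernel $\kappa$. They ask when the *generalized data processing inequality* (GDPI)

$$
\mathrm{BR}_{\ell\circ\mathcal H}(\phi)\le \mathrm{BR}_{\ell\circ\mathcal H}(\check\kappa\phi)
$$

holds for every finitely additive probability $\phi$. Their answer [10, Corollary 4.3] follows from their central theorem [10, Theorem 4.2]. In the notation of Section 2, it states that non-empty sets $\mathcal F,\mathcal G$ of bounded, measurable, non-negative functions satisfy

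$$
\overline{\operatorname{co}}\operatorname{spr}\mathcal G\subseteq\overline{\operatorname{co}}\operatorname{spr}\mathcal F
\quad\Longleftrightarrow\quad
\rho_{\mathcal F}(\phi)\le\rho_{\mathcal G}(\phi)\ \text{ for all }\phi. \tag{1.1}
$$

The difficulty lies in "$\Leftarrow$". The proof in [10, Appendices B, F and H] identifies the continuous linear functionals with finitely additive signed measures. It then quotes the theorem that a closed convex set is determined by its support function. Finally, it normalizes the measures and discards those that are not positive.

That argument can be compressed into one application of the Hahn–Banach separation theorem. One can also deduce (1.1) from Fan's minimax theorem [8], or from de Finetti's alternative between a finitely additive probability and a sure win, as generalized by Heath and Sudderth [9] and Cassese [5]. Each of these routes leaves the passage from expectations to convex combinations inside the quoted theorem.

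### 1.2 A Least Squares Argument

We carry out that passage directly. Suppose that, under every probability, some member of $\mathcal F$ has smaller expectation than a given function. By compactness, finitely many members suffice. Choose a probability that minimizes the sum of their squared winning margins, and use the margins as mixture weights. Moving a little mass to a point $z$ cannot decrease the sum. Written out, this says that the mixture wins at $z$.

The ingredients are classical. The reduction to a finite subfamily is standard in minimax theory [8]. Sums of squared positive margins go back to Brown and von Neumann [3], and related weights appear in Blackwell's approachability theorem [2]. Closest to our argument is Nikaidô's proof of the minimax theorem [12], recently simplified by Calder [4]. In Calder's version, such a potential is minimized over a product of two compact strategy sets, and a further averaging step exploits skew-symmetry. Here a one-sided finite sum suffices, and its first-order condition is already the conclusion. Least squares also gives finite-dimensional theorems of the alternative [6]. Our contribution is the resulting proof of (1.1), and we claim no novelty for the potential itself.

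### 1.3 Contributions

(A) We prove (1.1) with one minimization and one derivative (Theorem 4.1). The proof works on any measurable space, needs no sign condition, and treats the weak and the norm closure together.

(B) We deduce the characterization of the GDPI at full strength (Corollary 4.2).

(C) We show that the compactness step has a real role: the result is false if only countably additive probabilities are tested (Section 3).

A running example with threshold classifiers illustrates the argument. None of the proofs depends on it.

## 2 Learning Problems with Finitely Additive Probabilities

Let $(\mathcal Z,\Sigma)$ be a non-empty measurable space. Write $B_b$ for the bounded measurable real functions on $\mathcal Z$, and $\Delta$ for the finitely additive probabilities on $\Sigma$. The set $\Delta$ is convex and contains every point mass $\delta_z$.

The expectation of a simple function is $\langle\sum_j a_j1_{A_j},\phi\rangle=\sum_j a_j\phi(A_j)$. Every $f\in B_b$ is a uniform limit of simple functions, and $\langle f,\phi\rangle$ is the limit of their expectations. It is linear and monotone in $f$, affine in $\phi$, and satisfies

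$$
\langle 1,\phi\rangle=1,\qquad \langle f,\delta_z\rangle=f(z),\qquad |\langle f,\phi\rangle|\le\|f\|_\infty. \tag{2.1}
$$

We give $\Delta\subseteq[0,1]^\Sigma$ the product topology. We use Tychonoff's theorem in the following form: *every product of copies of $[0,1]$ is compact.*

**Lemma 2.1 (Compactness).** *The set $\Delta$ is compact, and $\phi\mapsto\langle f,\phi\rangle$ is continuous for every $f\in B_b$.*

*Proof.* The equations $\phi(\mathcal Z)=1$ and $\phi(A\cup A')=\phi(A)+\phi(A')$, for disjoint $A,A'\in\Sigma$, define a closed subset of $[0,1]^\Sigma$. For simple $f$, the expectation is a finite linear combination of coordinates. For general $f$, it is a uniform limit of such maps, by (2.1). ∎

### 2.1 Corruption Kernels

A *Markov kernel* $\kappa$ on $\mathcal Z$ assigns a probability measure $\kappa(z,\cdot)$ to each $z$, with $\kappa(\cdot,A)$ measurable for each $A\in\Sigma$. It acts on functions and probabilities by

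$$
(\hat\kappa f)(z)=\langle f,\kappa(z,\cdot)\rangle,\qquad
(\check\kappa\phi)(A)=\langle\kappa(\cdot,A),\phi\rangle .
$$

**Lemma 2.2 (Adjointness).** *For $f\in B_b$ and $\phi\in\Delta$, we have $\hat\kappa f\in B_b$, $\check\kappa\phi\in\Delta$ and $\langle\hat\kappa f,\phi\rangle=\langle f,\check\kappa\phi\rangle$.*

*Proof.* The set function $\check\kappa\phi$ is non-negative, additive and normalized because each $\kappa(z,\cdot)$ is. The other two claims hold for indicators by definition. They extend to simple functions by linearity, and to $B_b$ by uniform approximation, since $\|\hat\kappa f\|_\infty\le\|f\|_\infty$. ∎

### 2.2 Superprediction Sets and Bayes Risk

**Definition 2.3 (Superprediction Set and Support Function).** For a non-empty set $\mathcal F\subseteq B_b$, let

$$
\operatorname{spr}\mathcal F=\{u\in B_b: u\ge f\text{ for some }f\in\mathcal F\},\qquad
\rho_{\mathcal F}(\phi)=\inf_{f\in\mathcal F}\langle f,\phi\rangle .
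$$

Inequalities between functions are pointwise. We write $\operatorname{co}$ for the set of finite convex combinations and $\overline{\operatorname{co}}$ for the closed convex hull.

The closure may be taken in the supremum norm or in the weak topology of [10], which is generated by the integrals against bounded finitely additive signed measures. We use only two properties, both immediate for either topology:

- **(T1)** The map $u\mapsto\langle u,\phi\rangle$ is continuous for every $\phi\in\Delta$.
- **(T2)** For every $u\in B_b$, we have $u+\varepsilon\to u$ as $\varepsilon\downarrow0$.

In a learning problem, $\mathcal Z=\mathcal X\times\mathcal Y$ with a finite label set $\mathcal Y$. A *model* $h$ maps $\mathcal X$ measurably to the probability vectors on $\mathcal Y$. A *loss* $\ell(\pi,y)$ is a bounded, measurable, non-negative function of a probability vector and a label. Thus $(\ell\circ h)(x,y)=\ell(h(x),y)$ defines an element of $B_b$.

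**Definition 2.4 (Constrained Bayes Risk).** For a non-empty model class $\mathcal H$, let $\ell\circ\mathcal H=\{\ell\circ h:h\in\mathcal H\}$ and

$$
\mathrm{BR}_{\ell\circ\mathcal H}(\phi)=\inf_{h\in\mathcal H}\langle\ell\circ h,\phi\rangle=\rho_{\ell\circ\mathcal H}(\phi).
$$

> **Running Example (Threshold Classifiers).** Let $\mathcal X=\{0,1,2,\dots\}$, $\mathcal Y=\{0,1\}$ and $\ell(\pi,y)=1-\pi_y$. For $n\ge1$, the model $h_n$ predicts label $1$ if $x\ge n$ and label $0$ otherwise. Put $\mathcal H=\{h_n:n\ge1\}$. Then $f_n=\ell\circ h_n$ is the indicator that $h_n$ errs.

## 3 A Counterexample Without Compactness

Our proof will use that $\Delta$ is convex, contains the point masses, and is compact. The countably additive probabilities have the first two properties, but these do not suffice.

> **Running Example (Erasing the Attribute).** Let $\kappa$ send $(x,y)$ to $(0,y)$. Then $\hat\kappa f_n=g$ for every $n$, where $g(x,y)=y$. Since $f_n\to g$ pointwise, bounded convergence gives, for every countably additive $\phi$,
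> $$\mathrm{BR}_{\ell\circ\mathcal H}(\phi)\le\lim_n\langle f_n,\phi\rangle=\langle g,\phi\rangle=\mathrm{BR}_{\ell\circ\mathcal H}(\check\kappa\phi).$$
> However, every finite mixture $f$ of the $f_n$ has $f(x,0)=1$ for large $x$, whereas $g(x,0)=0$. So no finite mixture lies below $g+\frac12$. By Theorem 4.1 below, the set containment fails in both topologies.

## 4 Characterization of the Generalized DPI

The equivalence of (i) and (ii) in the next theorem contains [10, Theorem 4.2]. Condition (iii) is the certificate that the proof constructs.

**Theorem 4.1 (Set Containment, Risk Ordering and Mixtures).** *For non-empty $\mathcal F,\mathcal G\subseteq B_b$, the following are equivalent:*

- *(i) $\overline{\operatorname{co}}\operatorname{spr}\mathcal G\subseteq\overline{\operatorname{co}}\operatorname{spr}\mathcal F$.*
- *(ii) $\rho_{\mathcal F}(\phi)\le\rho_{\mathcal G}(\phi)$ for all $\phi\in\Delta$.*
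- *(iii) For every $g\in\mathcal G$ and $\varepsilon>0$, some $f\in\operatorname{co}\mathcal F$ satisfies $f\le g+\varepsilon$.*

*Proof.* **(i) ⇒ (ii).** Fix $\phi\in\Delta$. The set $\{u\in B_b:\langle u,\phi\rangle\ge\rho_{\mathcal F}(\phi)\}$ is convex, is closed by (T1), and contains $\operatorname{spr}\mathcal F$. By (i), it contains $\mathcal G$.

**(ii) ⇒ (iii).** Fix $g$ and $\varepsilon$. By (ii), the open sets $\{\phi:\langle g+\varepsilon-f,\phi\rangle>0\}$, $f\in\mathcal F$, cover $\Delta$. By Lemma 2.1, finitely many of them do, say those of $f_1,\dots,f_n$. Put $u_i=g+\varepsilon-f_i$ and write $s_+=\max(s,0)$. Then

$$
Q(\phi)=\sum_{i=1}^n\langle u_i,\phi\rangle_+^2
$$

is continuous and strictly positive on the compact set $\Delta$. Let $\phi^*$ minimize it. The numbers $w_i=\langle u_i,\phi^*\rangle_+$ are non-negative and not all zero.

For every $z\in\mathcal Z$, the segment from $\phi^*$ to $\delta_z$ lies in $\Delta$. Since $s_+^2$ has derivative $2s_+$, minimality gives

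$$
0\le\frac12\,\frac{d}{dt}\Big|_{t=0^+}Q\big((1-t)\phi^*+t\delta_z\big)
=\sum_i w_i\big(u_i(z)-\langle u_i,\phi^*\rangle\big)
=\sum_i w_iu_i(z)-\sum_i w_i^2 .
$$

Hence $\sum_i w_i(g+\varepsilon-f_i)\ge0$ everywhere, and $f=\sum_i w_if_i\big/\sum_i w_i$ satisfies (iii).

**(iii) ⇒ (i).** Let $u\in\operatorname{spr}\mathcal G$ and $\varepsilon>0$. By (iii), some convex combination $f=\sum_i\lambda_if_i$ of members of $\mathcal F$ has $r:=u+\varepsilon-f\ge0$. Therefore

$$
u+\varepsilon=\sum_i\lambda_i(f_i+r)\in\operatorname{co}\operatorname{spr}\mathcal F .
$$

By (T2), $u\in\overline{\operatorname{co}}\operatorname{spr}\mathcal F$. This closed convex set thus contains $\operatorname{spr}\mathcal G$, and (i) follows. ∎

The main result of [10], their Corollary 4.3, is now a substitution.

**Corollary 4.2 (Characterization of the GDPI).** *Let $\ell$ be a loss, $\mathcal H$ a non-empty model class and $\kappa$ a Markov kernel on $\mathcal X\times\mathcal Y$. Then*

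$$
\overline{\operatorname{co}}\operatorname{spr}\big(\hat\kappa(\ell\circ\mathcal H)\big)\subseteq\overline{\operatorname{co}}\operatorname{spr}(\ell\circ\mathcal H)
\quad\Longleftrightarrow\quad
\mathrm{BR}_{\ell\circ\mathcal H}(\phi)\le\mathrm{BR}_{\ell\circ\mathcal H}(\check\kappa\phi)\ \text{ for all }\phi\in\Delta .
$$

*Proof.* Apply Theorem 4.1 to $\mathcal F=\ell\circ\mathcal H$ and $\mathcal G=\{\hat\kappa f:f\in\mathcal F\}$. By Lemma 2.2, $\rho_{\mathcal G}(\phi)=\mathrm{BR}_{\ell\circ\mathcal H}(\check\kappa\phi)$. ∎

Taking $\mathcal G=\ell'\circ\mathcal H'$ instead gives the comparison of two losses and model classes in [10, Corollary 6.1].

> **Running Example (Finding the Mixture).** Now let $\kappa$ keep the label and replace $x$ by $\max(x-1,0)$ with probability $\frac13$. Take $g=\hat\kappa f_1$ and $0<\varepsilon\le1$. The quantity $s=\langle f_2-f_1,\phi\rangle$ ranges over $[-1,1]$, and the two functions $f_1,f_2$ give
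> $$Q=\big(\varepsilon+\tfrac13s\big)_+^2+\big(\varepsilon-\tfrac23s\big)_+^2>0 .$$
> The minimum is at $s=\frac35\varepsilon$, where $(w_1,w_2)=(\frac65\varepsilon,\frac35\varepsilon)$. The proof returns the mixture $\frac23f_1+\frac13f_2$, which here equals $g$.

## 5 Conclusions and Comparisons

The characterization of the GDPI is the first-order condition of a least squares problem. Table 1 shows what this replaces.

**Table 1.** Ingredients of the two proofs.

| Task | Proof in [10] | Present proof |
|---|---|---|
| Set up the probabilities | Representation of the dual of $B_b$ | A closed subset of $[0,1]^\Sigma$ |
| Pass from risks to the convex hull | Support function duality (Hahn–Banach) | A finite subcover and one derivative |
| Reduce signed measures to probabilities | Normalization, Minkowski sums, a case split | Not needed |
| Identify weak and norm closure | Mazur's theorem, quoted | Both are covered by the same proof |

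*Where the work is done.* A proof that quotes a separation or minimax theorem can also be written in a few lines. It is then a reduction to a duality theorem more general than (1.1). In Theorem 4.1, the few lines include the proof of the duality. Tychonoff's theorem involves no convexity and supplies only a finite subcover and a minimizer. For finite $\mathcal Z$, it reduces to compactness of a simplex, while the theorem still contains the minimax theorem for matrix games.

*What the closure adds.* Condition (iii) mentions no topology, so the containment (i) means the same for the weak and the norm closure. This parallels Nikaidô's derivation of Mazur's theorem from a minimax theorem [11]. In learning terms, a corruption never helps exactly when every model run on corrupted data can be matched by a random choice among finitely many models run on clean data, at every point $(x,y)$ and up to any prescribed $\varepsilon$.
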